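\documentclass[12pt,oneside]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Detecting and measuring instantaneous causality in presence of irregular unconditional variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\em Abstract:} We determine when instantaneous causality in a VAR model can be detected and measured if each entry of the innovation variance has its own H\"older regularity in time. First, a test is built which needs no regularity of the cross covariance, so that its sign may change at every date. For Gaussian errors it attains the exact asymptotic minimax power when the exponents of the two marginal variances are positive and add up to more than $1/2$. This threshold is sharp. Second, for spherical errors we find the minimax rate for estimating the time average of any smooth function $g$ of the variance matrix, in any dimension and for all positive exponents. The rate is read from finitely many differential operators indexed by alternating cycles. With a common exponent $h<1/4$, it is $T^{-1/2}$ if $g$ solves a system of ultrahyperbolic equations, and $T^{-2h}$ otherwise. No smooth measure of the strength of instantaneous causality solves this system.

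\vspace*{.2cm}\noindent{\em Keywords:} VAR model; Instantaneous causality; Rough variance; Minimax theory; Ultrahyperbolic equations.

\section{Introduction}

There is instantaneous causality between two subvectors of a VAR process, in the sense of Granger (1969), when their innovations are correlated. Its strength is usually summarized by the measure of Geweke (1982). Gianetto and Ra\"issi (2015) pointed out that Wald tests can lose their power when the innovation variance is time-varying, because positive and negative covariances cancel. They proposed a bootstrap test based on cumulative sums. Wu, Wu and Xiao (2025) later gave a nonparametric U-statistic test. Both tests accumulate the cross products of the residuals over neighbouring dates, so the covariance still has to keep its sign for some time. It is natural to ask whether this restriction belongs to the methods or to the problem.

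The same question arises for measuring causality. Time averages of nonlinear functions of a varying variance matrix can be estimated at the rate $T^{-1/2}$ under suitable regularity. See Jacod and Rosenbaum (2013) and Li and Liu (2021) for semimartingale and long memory volatility, and Mies (2023) for locally stationary series. These are sufficient conditions. They do not say what is possible for much rougher variances, such as those with exponent near $0.1$ reported by Gatheral, Jaisson and Rosenbaum (2018). The closest minimax result that we know is univariate: Kotekal and Kundu (2023) showed that arbitrary heteroscedasticity can be detected through fourth moments if the noise is Gaussian, and cannot be detected if its law is unknown.

In the multivariate case there is an obstruction which remains when the law of the errors is known. A rapidly varying covariance can produce exactly the same distribution of the sample as variances which move together without any causality. This paper determines the cost of this obstruction. Theorem \ref{test} gives a test with the exact minimax power against arbitrary sequences of cross covariances. Theorem \ref{boundary} shows that its condition on the sum of the exponents is necessary, and gives the detection rate when the condition fails. Our main result, Theorem \ref{main}, gives the minimax estimation rate for every smooth function of the variance matrix and every array of positive H\"older exponents. For example, the bivariate Geweke measure can be estimated at the rate $T^{-1/2}$ if and only if the covariance has exponent at least $1/4$, or the exponents of the two variances add up to at least $1/2$. To our knowledge these results are new.

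Several ingredients are borrowed. Products of centred squares appear in the causality-in-variance test of Cheung and Ng (1996). They are also scores for neglected heterogeneity (Chesher (1984); see Bera and Kim (2002) for correlations). Our estimator uses a one-sided pilot as in Mies (2023), and a symmetrized form of the sample-split Taylor expansion of Koltchinskii and Li (2023). Lower bounds based on independent perturbations at the design points are used by Wang, Brown, Cai and Levine (2008). The roles of unbiased estimation and of duality for averages of latent parameters are studied by Zhang (2005) and Polyanskiy and Wu (2021). Ho and Nguyen (2015) relate slow rates in finite mixtures to differential identities of the density. Ultrahyperbolic equations are classical in integral geometry (John (1938)), and Lemma \ref{cycles} is a weighted form of the description of the toric ideal of a graph by closed even walks (see Ohsugi and Hibi (1999)).

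Section \ref{S2} sets out the model and the obstruction. Testing is treated in Section \ref{S3} and estimation in Section \ref{S4}. The rates of the usual causality measures are computed in Section \ref{S5}, and Section \ref{S6} concludes. The proofs are in the Appendix.

\section{Vector autoregressive model with irregular variance}\label{S2}

We observe $X_1,\dots,X_T\in\mathbb{R}^d$ generated by
\begin{equation}\label{VAR}
X_t=A_{01}X_{t-1}+\dots+A_{0p}X_{t-p}+u_t,\qquad u_t=H_t\epsilon_t,
\end{equation}
with $X_t=0$ for $t\le0$ and $p$ known. The unknown matrix $\theta_0=(A_{01},\dots,A_{0p})$ lies in a compact set $\Theta$ on which $\det(I_d-\sum_iA_{0i}z^i)\neq0$ for $|z|\le1$. The OLS estimator is $\hat\theta$ and its residuals are $\hat u_t$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm.

Fix $\kappa>1$, $L>0$ and an integer $N\geq1$, and let $\K=\{\Sigma:\kappa^{-1}I_d\le\Sigma\le\kappa I_d\}$. Let $h=(h_{ij})$ be a symmetric array with entries in $[0,1]$. A sequence of matrices $\Sigma_t=(\sigma_{ij,t})\in\K$ belongs to $\V(h)$ if $\{1,\dots,T\}$ can be split into at most $N$ intervals on each of which
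\[
|\sigma_{ij,t}-\sigma_{ij,s}|\le L(|t-s|/T)^{h_{ij}}\quad\text{whenever }h_{ij}>0 .
\]
An entry with $h_{ij}=0$ is unrestricted. The piecewise Lipschitz variances of Gianetto and Ra\"issi (2015) correspond to $h_{ij}=1$.

\medskip
\textbf{Assumption A1:} (i) $H_t$ is the lower triangular Cholesky factor of $\Sigma_t$, and $(\Sigma_t)\in\V(h)$ is deterministic. (ii) The $\epsilon_t$ are iid with mean zero, variance $I_d$ and finite moments of all orders.
\medskip

The parameters $\theta_0$ and $(\Sigma_t)$ may depend on $T$, and all bounds are uniform over $\Theta\times\V(h)$. Split $X_t$, $u_t$ and $\epsilon_t$ into subvectors of dimensions $d_1$ and $d_2$, for instance $u_t=(u_{1t}',u_{2t}')'$. Denote the corresponding blocks of $\Sigma_t$ by $\Sigma_t^{jk}$. We write $h=[h_0,h_1,h_2]$ when the exponents equal $h_0$ on $\Sigma^{12}$, $h_1$ on $\Sigma^{11}$ and $h_2$ on $\Sigma^{22}$.

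The next assumption is used for testing and the following one for estimation. Gaussian errors satisfy both.

\medskip
\textbf{Assumption A2:} The vectors $\epsilon_{1t}$ and $\epsilon_{2t}$ are independent, $v_j:=\Var(|\epsilon_{jt}|^2)>0$ for $j=1,2$, and $\Gamma:=E\{(|\epsilon_{1t}|^2-d_1)\epsilon_{1t}\epsilon_{1t}'\}$ is positive definite.

\medskip
\textbf{Assumption A3:} The law of $\epsilon_t$ is known and spherical. It has a density $\mathsf{p}$ such that $\sqrt{\mathsf{p}}$ is $C^1$ and $\int|x|^2|\nabla\sqrt{\mathsf{p}}(x)|^2dx<\infty$.
\medskip

The law is unknown in \textbf{A2}, which holds whenever the components of $\epsilon_t$ are independent with nonconstant squares. The obstruction announced above is the following.

\begin{lem}\label{confound}
Let $\epsilon_t$ be spherical. Let $\pi^+$ and $\pi^-$ be probability measures on $\K$ under which $a'\Sigma a$ has the same law, for each $a\in\mathbb{R}^d$. Draw the $\Sigma_t$ iid from $\pi^+$ or from $\pi^-$, independently of $(\epsilon_t)$. Then $(X_1,\dots,X_T)$ has the same law in both cases.
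\end{lem}

\begin{rem}\label{circle}
Let $\omega$ be uniform on $[0,2\pi]$ and let $\lambda_1,\lambda_2>0$ be small. The lemma applies to the laws of
\begin{equation}\label{pair}
\begin{pmatrix}1+\lambda_1\cos\omega&\sqrt{\lambda_1\lambda_2}\sin\omega\\ \sqrt{\lambda_1\lambda_2}\sin\omega&1-\lambda_2\cos\omega\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}1+\lambda_1\cos\omega&0\\0&1+\lambda_2\cos\omega\end{pmatrix}.
\end{equation}
Indeed, in both cases $a'\Sigma a-|a|^2$ is a sinusoid in $\omega$ with amplitude $\lambda_1a_1^2+\lambda_2a_2^2$. The first model almost surely has instantaneous causality at every date, and the second has none.
\end{rem}

\section{Testing against irregular instantaneous causality}\label{S3}

The null hypothesis is $H_0$: $\Sigma_t^{12}=0$ for all $t$. Departures from it are measured by the squared canonical correlations,
\[
\rho_t^2=\tr\{(\Sigma_t^{11})^{-1}\Sigma_t^{12}(\Sigma_t^{22})^{-1}\Sigma_t^{21}\},\qquad\bar\rho^2=T^{-1}\sum_{t=1}^T\rho_t^2 .
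\]

\subsection{A test allowing for arbitrary changes of sign}

Let $n=\lceil\log T\rceil$. For $j=1,2$ and $t>2n$, let $M_{jt}$ be the average of $u_{js}u_{js}'$ over $t-n\le s<t$, and $\tilde M_{jt}$ its average over $t-2n\le s<t-n$. Put $W_{jt}=\iota(\tilde M_{jt})$. Here $\iota$ is a smooth, compactly supported map on symmetric matrices with $\iota(M)=M^{-1}$ for $\kappa^{-1}I\le M\le\kappa I$. Define
\[
\zeta_t=\prod_{j=1}^2\tr\{W_{jt}(u_{jt}u_{jt}'-M_{jt})\},\qquad
S_T=\frac{\sum_{t>2n}\hat\zeta_t}{(\sum_{t>2n}\hat\zeta_t^2)^{1/2}},
\]
where $\hat\zeta_t$ is $\zeta_t$ computed from the residuals. The test rejects $H_0$ when $S_T>z_\alpha:=\Phi^{-1}(1-\alpha)$, with $\Phi$ the standard normal distribution function. It uses neither the exponents nor the law of the errors.

\begin{thm}\label{test}
Assume {\bf A1} and {\bf A2} with $h=[0,h_1,h_2]$, where $h_1,h_2>0$ and $h_1+h_2>1/2$.

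(i) Under $H_0$, $P(S_T>z_\alpha)\to\alpha$ uniformly.

(ii) If $\sqrt T\bar\rho^2\to\infty$, then $P(S_T>z_\alpha)\to1$.

(iii) If the errors are Gaussian, then for every $s>0$
\begin{equation}\label{power}
\inf_{\sqrt T\bar\rho^2\ge s}P(S_T>z_\alpha)\to\Phi\Big(\frac{s}{\sqrt{d_1d_2}}-z_\alpha\Big).
\end{equation}
No test of asymptotic level $\alpha$ has a larger upper limit for this minimal power, even if $\theta_0$ is known and the diagonal blocks are known to be identity matrices.
\end{thm}

\begin{rem}
Take $d=2$, Gaussian errors, unit variances and $\sigma_{12,t}=\pm\varrho$, with $\varrho$ fixed and independent fair signs. Unconditionally the $u_t$ are iid and their two components are uncorrelated. Hence a test which is valid for all such iid errors has power at most $\alpha+o(1)$ against some sequences of signs. This applies to the bootstrap test of Gianetto and Ra\"issi (2015). It also shows that a restriction on the law, such as {\bf A2}, is needed for (i) and (ii) to hold together.
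\end{rem}

\subsection{The detection boundary for rough variances}

Let $e_T(x)$ be the infimum, over all tests, of the largest type I error plus the largest type II error over alternatives with $\bar\rho^2\ge x$.

\begin{thm}\label{boundary}
Assume {\bf A1} with Gaussian errors and $h=[h_0,h_1,h_2]$, where $0\le h_0\le1/4$ and $0\le h_1,h_2\le1$. Put
\[
r=\min\{1/2,\ \max(2h_0,\,h_1+h_2)\}.
\]
Then
\[
\lim_{c\to\infty}\limsup_{T\to\infty}e_T(cT^{-r})=0,\qquad\lim_{c\to0}\liminf_{T\to\infty}e_T(cT^{-r})=1 .
\]
If $h_1+h_2\le1/2$, there is a fixed $c>0$ such that $e_T(cT^{-r})\to1$.
\end{thm}

Regularity of the covariance and regularity of the variances are therefore substitutes. Taking $h_0=0$ shows that no test achieves (\ref{power}) for all $s$ when $h_1+h_2\le1/2$. If all three exponents are zero, instantaneous causality of a fixed size can be undetectable.

\section{Measuring instantaneous causality}\label{S4}

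Let $g$ be a $C^\infty$ function on the positive definite matrices which is not constant on $\K$. We wish to estimate $\bar g=T^{-1}\sum_{t=1}^Tg(\Sigma_t)$. The minimax risk is
\[
R_T(g,h)=\inf_{\hat g}\ \sup_{\Theta\times\V(h)}\|\hat g-\bar g\|_2 .
\]

\subsection{The optimal rate}

On symmetric matrices we use the coordinates $x_{ii}=\sigma_{ii}$ and $x_{ij}=2\sigma_{ij}$ for $i<j$. We write $\partial_{ij}=\partial_{ji}=\partial/\partial x_{ij}$, so that $\partial_{ij}(a'\Sigma a)=a_ia_j$.

An \emph{alternating cycle} is a list $w=(i_1,j_1,\dots,i_k,j_k)$ of indices in $\{1,\dots,d\}$, with $2\le k\le d$, in which the $i_l$ are distinct and the $j_l$ are distinct. The two sets of indices may overlap. With $i_{k+1}=i_1$, put
\[
D_w=\prod_{l=1}^k\partial_{i_lj_l}-\prod_{l=1}^k\partial_{j_li_{l+1}},\qquad
|w|_h=\max\Big(\sum_{l=1}^kh_{i_lj_l},\ \sum_{l=1}^kh_{j_li_{l+1}}\Big).
\]
Call $w$ \emph{active} if $D_wg$ is not identically zero on $\K$. Define
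\[
\nu=\nu(g,h)=\min\{|w|_h:\ w\text{ active}\},\qquad\min\varnothing=\infty .
\]

\begin{thm}\label{main}
Assume {\bf A1} and {\bf A3}, with all $h_{ij}>0$. Then, as $T\to\infty$,
\[
R_T(g,h)\asymp T^{-\min(\nu,\,1/2)}.
\]
If $\nu>1/2$, the estimator $\hat g$ defined below satisfies
\begin{equation}\label{linear}
\sqrt T(\hat g-\bar g)=T^{-1/2}\sum_{t=1}^T\{f(\Sigma_t,u_t)-g(\Sigma_t)\}+o_p(1),
\end{equation}
where $f$ is given by (\ref{kernel}). The summands are independent and centred, with bounded moments of all orders.
\end{thm}

The bound $T^{-\nu}$ comes from two priors which give exactly the same law to the sample. The theorem thus says that Lemma \ref{confound} is the only obstacle to the parametric rate.

\subsection{The estimator}

Let $\beta=(\beta_{ij})_{i\le j}$ be a multi-index, seen as a graph on $\{1,\dots,d\}$ with $\beta_{ij}$ edges between $i$ and $j$. Let $|\beta|$ be its number of edges and $h\cdot\beta=\sum_{i\le j}h_{ij}\beta_{ij}$. Let $\deg\beta\in\mathbb{N}^d$ be its vector of degrees, with loops counted twice. For a finite $\nu'\in(0,\nu]$ consider the finite set
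\[
\mathcal{A}=\{\beta:\ h\cdot\beta<\nu'\ \text{ or }\ |\beta|\le1\}.
\]
For each $\mathbf{k}\in\deg\mathcal{A}$, choose $\beta\in\mathcal{A}$ of degree $\mathbf{k}$ and put $G_{\mathbf{k}}=\partial^\beta g$. Let $\mu_{2l}$ be the moment of order $2l$ of one component of $\epsilon_t$. For a symmetric matrix $c$ and $u\in\mathbb{R}^d$, let $P_{\mathbf{k}}(c,u)$ be the coefficient of $a^{\mathbf{k}}$ in the formal series
\[
\exp(-a'ca)\sum_{l\ge0}\frac{(a'u)^{2l}}{l!\,\mu_{2l}} .
\]
Take a smooth function $\chi$, equal to one near $\K$ and compactly supported in the positive definite cone. Set
\begin{equation}\label{kernel}
f(c,u)=\chi(c)\sum_{\mathbf{k}\in\deg\mathcal{A}}G_{\mathbf{k}}(c)P_{\mathbf{k}}(c,u).
\end{equation}

Substituting a local estimate of $\Sigma_t$ for $c$ would create too large a bias. We use instead the symmetrized Taylor expansion
\[
\B(\phi;c_0,\dots,c_J)=\sum_{k=0}^J\frac{(J-k)!}{J!}\sum_{1\le l_1<\dots<l_k\le J}D^k\phi(c_0)[c_{l_1}-c_0,\dots,c_{l_k}-c_0].
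\]
Put $h_*=\min h_{ij}$, $\eta=h_*/(2h_*+1)$, $m=\lceil T^\eta\rceil$ and $J=\lceil1/\eta\rceil$. For a block length $n$, let $t_0=m+Jn$. For $t>t_0$ and $1\le l\le J$, let $C_{t,l}$ be the average of $u_su_s'$ over $t-ln\le s<t-(l-1)n$. Let $C_{t,0}$ be its average over $t-t_0\le s<t-Jn$. Define
\[
\xi_t=\B\big(f(\cdot,u_t);C_{t,0},\dots,C_{t,J}\big),\qquad\hat g=T^{-1}\sum_{t>t_0}\hat\xi_t,
\]
where $\hat\xi_t$ is computed from the residuals.

The minimax rate is attained with $n=1$ and $\nu'=\min(\nu,1/2)$, after projecting $\hat g$ on the interval $g(\K)$. For (\ref{linear}) we take $n=\lceil\log T\rceil$ and $\nu'>1/2$.

\subsection{Unknown error law and unrestricted variance}

The next result describes what is lost without \textbf{A3}.

\begin{prop}\label{unknown}
Assume {\bf A1}, with all $h_{ij}>0$.

(i) If the law of $\epsilon_t$ is spherical but unknown, $\bar g$ can be estimated with error $O_p(T^{-\min(\nu,2h^*,1/2)})$, where $h^*=\max_ih_{ii}$.

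(ii) Let the supremum in the risk also run over all laws in {\bf A1} with $E\exp(|\epsilon_t|^2/4)\le2^d$. Then the minimax rate is $T^{-\min(\nu_0,1/2)}$, where
\[
\nu_0=\min\{h_{ij}+h_{kl}:\ \partial_{ij}\partial_{kl}g\not\equiv0\text{ on }\K\}.
\]
\end{prop}

In particular the rate of Theorem \ref{main} is attained in probability without knowing the radial law, as soon as one of the $d$ variances has exponent at least $1/4$.

The cycles with $k=2$ give the ultrahyperbolic system
\begin{equation}\label{U}
\partial_{ij}\partial_{kl}\,g=\partial_{jk}\partial_{li}\,g\quad\text{on }\K,\qquad i\ne k,\ j\ne l .
\end{equation}
For $d=2$ it is a single wave equation. It also determines the exact limit of the risk when no regularity is assumed.

\begin{prop}\label{zero}
Assume {\bf A1} and {\bf A3} with $h=0$. Then $R_T(g,0)\to\inf_F\max_{\K}|g-F|$, where $F$ runs over the polynomial solutions of (\ref{U}).
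\end{prop}

\section{Illustrations}\label{S5}

Call a smooth $g$ a \emph{measure of strength} if $g\ge0$, with equality exactly when $\Sigma^{12}=0$. The main example is the measure of Geweke (1982),
\[
g_G(\Sigma)=\log\det\Sigma^{11}+\log\det\Sigma^{22}-\log\det\Sigma .
\]
We also consider $\Sigma^{21}(\Sigma^{11})^{-1}$, the coefficient of $X_{1t}$ in the best linear predictor of $X_{2t}$ given $X_{1t}$ and the past. The assumptions of Theorem \ref{main} are in force.

\begin{coro}\label{iso}
Let all exponents equal $h\in(0,1]$. Then $R_T\asymp T^{-1/2}$ if $g$ solves (\ref{U}), and $R_T\asymp T^{-\min(2h,1/2)}$ otherwise. Moreover:

(i) No measure of strength solves (\ref{U}).

(ii) An entry of $\Sigma^{21}(\Sigma^{11})^{-1}$ solves (\ref{U}) if and only if $d_1=1$.

(iii) For $d=2$, a function of the correlation $\varrho$ solves (\ref{U}) if and only if it is affine in $\arcsin\varrho$ on $\K$.
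\end{coro}

For instance, take $d=2$ and $h=0.1$. The average predictor coefficient and the average of $\arcsin\varrho$ can be estimated at the rate $T^{-1/2}$. For the average correlation and the average Geweke measure the best rate is $T^{-1/5}$.

\begin{coro}\label{block}
Let $h=[h_0,h_1,h_2]$. If $d=2$, every measure of strength has $\nu=\max(2h_0,h_1+h_2)$. In higher dimension,
\[
\nu(g_G,h)=\begin{cases}\min\{2h_1,\ h_0+h_1,\ \max(2h_0,h_1+h_2)\}&\text{if }d_1\ge2,\ d_2=1,\\
2\min(h_0,h_1,h_2)&\text{if }d_1\ge2,\ d_2\ge2,\end{cases}
\]
and the case $d_1=1$, $d_2\ge2$ is symmetric.
\end{coro}

Suppose that the diagonal blocks are piecewise Lipschitz and $0<h_0<1/4$. Then the Geweke measure can be estimated at the parametric rate if and only if one of the two subvectors is scalar.

\begin{rem}
Cycles with $k>2$ cannot be omitted in general. Take $d=3$, $g=\sigma_{11}\sigma_{23}^2$, $h_{12}=h_{33}=1$, and all other exponents equal to $b<1/6$. Every cycle with $k=2$ involves $\partial_{12}$ or $\partial_{33}$. The cycle $(1,1,3,2,2,3)$ gives $D_w=\partial_{11}\partial_{23}^2-\partial_{22}\partial_{13}^2$ and is active. The minimax rate is therefore $T^{-3b}$.
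\end{rem}

\section{Conclusion}\label{S6}

Changes of sign in the covariance do not by themselves prevent the detection of instantaneous causality. For Gaussian errors the limit comes from joint movements of the variances, which can imitate causality exactly. We found the regularity at which this starts to matter, the optimal power above it, and the optimal estimation rate of every smooth function of the variance matrix. Our results assume deterministic variances and iid standardized errors with all moments, and the estimator uses the exponents. Adaptation to unknown exponents and conditional heteroscedasticity are not treated.

\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}
\renewcommand{\thesection}{\Alph{section}}

Fix an integer $J$ and a smooth function $\Xi$ which, like each of its derivatives, has polynomial growth. A \emph{local statistic} is an average
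\[
\Lambda=T^{-1}\sum_{t>t_0}\Xi(u_t,C_{t,0},\dots,C_{t,J}),
\]
where each $C_{t,l}$ is the average of $u_su_s'$ over a block of dates in $[t-t_0,t-1]$. Its version computed from the residuals is $\hat\Lambda$. A date $t>t_0$ is \emph{regular} if $[t-t_0,t]$ lies in one of the intervals in the definition of $\V(h)$. At most $Nt_0$ dates are not regular. We shall use that
\begin{equation}\label{dep}
\Var\Big(\sum_{t\le T}Y_t\Big)\le(2b+1)T\max_t\|Y_t\|_2^2
\end{equation}
when $Y_s$ and $Y_t$ are independent for $|t-s|>b$.

\begin{lem}\label{resid}
Under {\bf A1} there are events $E_T$ with $P(E_T^c)=O(T^{-2})$ and $\|(\hat\Lambda-\Lambda)1_{E_T}\|_2=O(T^{-1/2})$. If all block lengths tend to infinity, then $\hat\Lambda-\Lambda=o_p(T^{-1/2})$.
\end{lem}

\noindent{\bf Proof}\quad Put $\tilde X_t=(X_t',\dots,X_{t-p+1}')'$ and $u_s=0$ for $s\le0$. Then $\tilde X_t=\sum_{j\ge0}\Psi_ju_{t-j}$, where $|\Psi_j|$ decays geometrically, uniformly on $\Theta$. By Burkholder's inequality, $T^{-1}\sum_tu_t\tilde X_{t-1}'$ is $O(T^{-1/2})$ in every $L^q$. So is $T^{-1}\sum_t(u_{t-j}u_{t-k}'-Eu_{t-j}u_{t-k}')$, uniformly in $j,k$. Summing over $j,k$ gives the same bound for $Q_T-EQ_T$, where $Q_T=T^{-1}\sum_t\tilde X_{t-1}\tilde X_{t-1}'$.

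For $t\ge p$, $\tilde X_t$ is the image of $(u_t',\dots,u_{t-p+1}')'$ under a bounded triangular matrix with unit diagonal, plus an independent term. Hence $EQ_T\ge2c_0I$ for some $c_0>0$ and all large $T$. Let $E_T=\{Q_T\ge c_0I,\ |\hat\theta-\theta_0|\le1\}$. Markov's inequality gives $P(E_T^c)=O(T^{-2})$, and $\|(\hat\theta-\theta_0)1_{E_T}\|_q=O(T^{-1/2})$ for every $q$.

Let $\Lambda(\theta)$ be computed from $u_s-(\theta-\theta_0)\tilde X_{s-1}$. The arguments of $\Xi$ are then polynomials of degree at most two in $\theta-\theta_0$, whose coefficients have bounded moments. So the suprema of $|\nabla\Lambda|$ and $|\nabla^2\Lambda|$ over $|\theta-\theta_0|\le1$ have bounded moments. The first claim follows from the mean value theorem and H\"older's inequality.

For the second claim it suffices to show that $\nabla\Lambda(\theta_0)=o_p(1)$. The derivative of $C_{t,l}$ at $\theta_0$ is linear in the block average of $u_s\tilde X_{s-1}'$. This average and $C_{t,l}-EC_{t,l}$ tend to zero in every $L^q$. Therefore
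\[
\nabla\Lambda(\theta_0)=-T^{-1}\sum_tY_t\tilde X_{t-1}'+o_p(1),\qquad Y_t=\nabla_u\Xi(u_t,EC_{t,0},\dots,EC_{t,J}).
\]
The part involving $Y_t-EY_t$ is an average of martingale differences. The part involving the bounded constants $EY_t$ is $O_p(T^{-1/2})$ by the moving average representation. $\square$

\bigskip
\noindent{\bf Proof of Lemma \ref{confound}}\quad By sphericity, $a'u_t$ is distributed as $(a'\Sigma_ta)^{1/2}$ times an independent copy of one component of $\epsilon_t$. Its law is thus the same under both priors. By the Cram\'er--Wold theorem so is the law of $u_t$. The $u_t$ are iid, and the sample is a function of them. $\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{test}}\quad By Lemma \ref{resid}, applied to the averages of $\zeta_t$ and $\zeta_t^2$, we may work with the true innovations. The dates which are not regular contribute $O_p(\log T)$ to the sums and are ignored.

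\emph{Step 1: the signal.} Write $u_{1t}=H_t^{11}\epsilon_{1t}$ and $u_{2t}=H_t^{21}\epsilon_{1t}+H_t^{22}\epsilon_{2t}$. Put $B_t=H_t^{21\prime}(\Sigma_t^{22})^{-1}H_t^{21}$. Then $\tr B_t=\rho_t^2$, so $|H_t^{21}|^2\le\kappa\rho_t^2$. For fixed symmetric matrices $W_1,W_2$, \textbf{A2} gives
\begin{align*}
c_t(W_1,W_2)&:=\Cov(u_{1t}'W_1u_{1t},\,u_{2t}'W_2u_{2t})\\
&=\Cov(\epsilon_{1t}'H_t^{11\prime}W_1H_t^{11}\epsilon_{1t},\ \epsilon_{1t}'H_t^{21\prime}W_2H_t^{21}\epsilon_{1t}).
\end{align*}
This is a bilinear form of norm $O(\rho_t^2)$. The variables $\zeta_t^*=\prod_j\{u_{jt}'(\Sigma_t^{jj})^{-1}u_{jt}-d_j\}$ are independent and satisfy
\begin{equation}\label{oracle}
E\zeta_t^*=\tr(\Gamma B_t),\qquad\Big\|\zeta_t^*-\prod_{j=1}^2(|\epsilon_{jt}|^2-d_j)\Big\|_2=O(\rho_t).
\end{equation}

\emph{Step 2: estimated variances.} Since $h_j>0$, both $M_{jt}-\Sigma_t^{jj}$ and $W_{jt}-(\Sigma_t^{jj})^{-1}$ are $O(n^{-1/2})$ in every $L^q$. Hence so is $\zeta_t-\zeta_t^*$, and the martingale part of $\sum_t(\zeta_t-\zeta_t^*)$ is $o_p(\sqrt T)$. Put $b_{jt}=\tr\{W_{jt}(\Sigma_t^{jj}-M_{jt})\}$. The conditional mean of $\zeta_t-\zeta_t^*$ given the past is
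\[
\big[c_t(W_{1t},W_{2t})-c_t\big((\Sigma_t^{11})^{-1},(\Sigma_t^{22})^{-1}\big)\big]+b_{1t}b_{2t}.
\]
The bracket is $O(n^{-1/2}\rho_t^2)$ in $L^1$. We have $\|b_{1t}b_{2t}\|_2=O(1/n)$, so (\ref{dep}) gives $\Var(\sum_tb_{1t}b_{2t})=O(T/n)$. The pair $(W_{1t},W_{2t})$ is independent of $(M_{1t},M_{2t})$, whence
\[
E(b_{1t}b_{2t}\mid W_{1t},W_{2t})=\prod_{j=1}^2\tr\{W_{jt}(\Sigma_t^{jj}-EM_{jt})\}+n^{-2}\sum_{s=t-n}^{t-1}c_s(W_{1t},W_{2t}).
\]
The product is $O((n/T)^{h_1+h_2})=o(T^{-1/2})$. The last term, summed over $t$, is $O(T\bar\rho^2/n)$. Altogether
\begin{equation}\label{expand}
\sum_t\zeta_t=\sum_t(\zeta_t^*-E\zeta_t^*)+\sum_t\tr(\Gamma B_t)+o_p(\sqrt T+T\bar\rho^2).
\end{equation}

\emph{Step 3: level and power.} Suppose that $\sqrt T\bar\rho^2$ is bounded. By (\ref{oracle}) and Step 2, $T^{-1}\sum_t\zeta_t^2\to v_1v_2$ in probability. By (\ref{oracle}), (\ref{expand}) and the central limit theorem for iid variables,
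\[
S_T-(Tv_1v_2)^{-1/2}\sum_t\tr(\Gamma B_t)\Rightarrow\mathcal{N}(0,1).
\]
This holds along every such sequence of parameters, which gives (i). If $\sqrt T\bar\rho^2\to\infty$, then $\sum_t\tr(\Gamma B_t)\ge\lambda_{\min}(\Gamma)T\bar\rho^2$ dominates (\ref{expand}), while $\sum_t\zeta_t^2=O_p(T)$. This gives (ii). For Gaussian errors $\Gamma=2I$ and $v_j=2d_j$, so the shift above equals $\sqrt T\bar\rho^2/\sqrt{d_1d_2}$. Passing to subsequences along which $\sqrt T\bar\rho^2$ converges in $[s,\infty]$ gives (\ref{power}).

\emph{Step 4: optimality.} Fix $\theta_0$ and take identity diagonal blocks. Draw all entries of all the $\Sigma_t^{12}$ independently and uniformly from $\{-\varrho,\varrho\}$, with $d_1d_2\varrho^2=s/\sqrt T$. Then $\sqrt T\bar\rho^2=s$.

The density ratio of $\mathcal{N}(0,\Sigma)$ to $\mathcal{N}(0,I_d)$ is a smooth function of $\Sigma$ near $I_d$, with values in $L^2(\mathcal{N}(0,I_d))$. For $i\neq j$, differentiating the Gaussian density in $\sigma_{ij}$ is the same as applying $\partial^2/\partial u_i\partial u_j$ (Plackett (1954)). So the second derivative of the ratio in $\sigma_{ij}$ at $I_d$ is $(u_i^2-1)(u_j^2-1)$. Averaging over the signs removes the linear and the mixed quadratic terms. The likelihood ratio of one observation is therefore
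\[
\ell_t=1+\tfrac12\varrho^2(|u_{1t}|^2-d_1)(|u_{2t}|^2-d_2)+O(\varrho^3)\quad\text{in }L^2,
\]
and the remainder has mean zero.

Put $\tau^2=s^2/(d_1d_2)$. Under $\Sigma_t=I_d$ we get $\sum_t(\ell_t-1)\Rightarrow\mathcal{N}(0,\tau^2)$, while $\sum_t(\ell_t-1)^2\to\tau^2$ and $\max_t|\ell_t-1|\to0$ in probability. Thus $\sum_t\log\ell_t\Rightarrow\mathcal{N}(-\tau^2/2,\tau^2)$. By Le Cam's third lemma and the Neyman--Pearson lemma, the average power of a test of asymptotic level $\alpha$ is at most $\Phi(\tau-z_\alpha)+o(1)$. $\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{boundary}}\quad With $\Delta$ the first difference, consider the local statistics
\[
U_1=\frac1T\sum_{t>1}(u_{1t}'u_{1,t-1})(u_{2t}'u_{2,t-1}),\qquad U_2=\frac1{4T}\sum_{t>1}\Delta|u_{1t}|^2\,\Delta|u_{2t}|^2 .
\]
Put $q_T=T^{-1}\sum_t|\Sigma_t^{12}|^2$. For Gaussian errors $\Cov(|u_{1t}|^2,|u_{2t}|^2)=2|\Sigma_t^{12}|^2$. Hence
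\begin{align*}
EU_1&=q_T-\frac1{2T}\sum_{t>1}|\Delta\Sigma_t^{12}|^2+O(T^{-1}),\\
EU_2&=q_T+\frac1{4T}\sum_{t>1}(\Delta\tr\Sigma_t^{11})(\Delta\tr\Sigma_t^{22})+O(T^{-1}).
\end{align*}
The biases are $O(T^{-2h_0}+T^{-1})$ and $O(T^{-h_1-h_2}+T^{-1})$, and both variances are $O(T^{-1})$. By Lemma \ref{resid}, one of $\hat U_1,\hat U_2$, chosen according to $h$, equals $q_T+O_p(T^{-r})$ uniformly. Since $q_T\ge\kappa^{-2}\bar\rho^2$, rejecting when it exceeds $cT^{-r}/(2\kappa^2)$ proves the first limit.

Suppose that $h_1+h_2\le1/2$, so that $r=\max(2h_0,h_1+h_2)$. Use the two priors (\ref{pair}) on the coordinates $1$ and $d$, and complete by the identity matrix. Take $\lambda_1=\lambda T^{-h_1}$ and $\lambda_2=\lambda T^{-(r-h_1)}$. Since $r-h_1\ge h_2$ and $r/2\ge h_0$, all resulting sequences lie in $\V(h)$ for a small fixed $\lambda$. The second prior satisfies $H_0$. Under the first, $\bar\rho^2\ge\lambda^2T^{-r}/(4\kappa^2)$ with probability tending to one. The two laws of the sample coincide, so $e_T(cT^{-r})\to1$ for $c\le\lambda^2/(4\kappa^2)$.

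If $h_1+h_2>1/2$, use the prior of Step 4 above with $s=c$. Its sequences lie in $\V(h)$ for small $c$, because $h_0\le1/4$. It gives $\liminf e_T(cT^{-1/2})\ge2\Phi(-c/(2\sqrt{d_1d_2}))$, which tends to one as $c\to0$. $\square$

\bigskip
Three lemmas prepare the proof of Theorem \ref{main}. Since $\K$ is the closure of its interior, identities between smooth functions on $\K$ may be differentiated.

\begin{lem}\label{cycles}
If $\deg\beta=\deg\gamma$ and $\max(h\cdot\beta,h\cdot\gamma)<\nu$, then $\partial^\beta g=\partial^\gamma g$ on $\K$.
\end{lem}

\noindent{\bf Proof}\quad We use induction on $|\beta|=|\gamma|$, the case $|\beta|=0$ being trivial. At each vertex, match the half-edges of $\beta$ with those of $\gamma$. Following these matchings produces a closed walk whose edges come alternately from $\beta$ and $\gamma$, with no copy of an edge used twice.

Take a shortest such walk $(i_1,j_1,\dots,i_k,j_k)$. A repetition among the $i_l$, or among the $j_l$, would split it into two shorter ones. So either $k=1$ and it consists of a common edge, or it is an alternating cycle with $|w|_h<\nu$. In both cases its two edge sets $\beta'\le\beta$ and $\gamma'\le\gamma$ have equal degrees and satisfy $\partial^{\beta'}g=\partial^{\gamma'}g$. By the induction hypothesis,
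\[
\partial^\beta g=\partial^{\beta-\beta'}\partial^{\gamma'}g=\partial^{\gamma'}\partial^{\gamma-\gamma'}g=\partial^\gamma g.\qquad\square
\]

\begin{lem}\label{flat}
Let $\epsilon_t$ be spherical and $\phi_t(c)=Ef(c,u_t)$. Then $\phi_t(\Sigma_t)=g(\Sigma_t)$, and $\partial^\beta\phi_t(\Sigma_t)=0$ for every nonzero $\beta\in\mathcal{A}$.
\end{lem}

\noindent{\bf Proof}\quad Write $E_\Sigma$ for the expectation when $u$ has variance $\Sigma$. Sphericity gives $E_\Sigma(a'u)^{2l}=\mu_{2l}(a'\Sigma a)^l$. So $E_{c+z}P_{\mathbf{k}}(c,u)$ is the coefficient of $a^{\mathbf{k}}$ in $\exp(a'za)$. In our coordinates this reads
\begin{equation}\label{unbiased}
E_{c+z}P_{\mathbf{k}}(c,u)=\sum_{\deg\beta=\mathbf{k}}\frac{z^\beta}{\beta!}.
\end{equation}
Put $b(c,z)=E_{c+z}f(c,u)-g(c+z)$. For $c\in\K$ and $\beta\in\mathcal{A}$,
\[
\partial_z^\beta b(c,0)=G_{\deg\beta}(c)-\partial^\beta g(c)=0 .
\]
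Here we used Lemma \ref{cycles} if $|\beta|\ge2$, and the fact that $\beta$ is determined by its degree if $|\beta|\le1$. All derivatives in $c$ of these functions vanish on $\K$ as well.

Now $\phi_t(c)-g(\Sigma_t)=b(c,\Sigma_t-c)$. Its derivative of order $\beta$ at $c=\Sigma_t$ is a linear combination of the terms $\partial_c^{\beta-\gamma}\partial_z^\gamma b(\Sigma_t,0)$ with $\gamma\le\beta$. If $\beta\in\mathcal{A}$, every such $\gamma$ is in $\mathcal{A}$, so all these terms vanish. $\square$

\begin{lem}\label{polar}
For a smooth compactly supported $\phi$ and any symmetric matrices $x,c_0,\dots,c_J$,
\begin{multline*}
|\B(\phi;c_0,c_1,\dots,c_J)-\B(\phi;x,c_1,\dots,c_J)|\\
\le C\sup|D^{J+1}\phi|\sum_{k=0}^J|c_0-x|^{J+1-k}\max_{l\ge1}|c_l-x|^k,
\end{multline*}
where $C$ depends only on $d$ and $J$.
\end{lem}

\noindent{\bf Proof}\quad Let $P$ be the Taylor polynomial of $\phi$ of degree $J$ at $c_0$. For any $y$, the function $(c_1,\dots,c_J)\mapsto\B(P;y,c_1,\dots,c_J)$ is symmetric, affine in each argument, and equal to $P$ on the diagonal. By polarization there is only one such function, so it does not depend on $y$. Thus $\B(\phi;c_0,\cdot)=\B(P;c_0,\cdot)=\B(P;x,\cdot)$, and the difference to be bounded is $\B(P-\phi;x,\cdot)$. Taylor's formula gives $|D^k(P-\phi)(x)|\le C\sup|D^{J+1}\phi|\,|c_0-x|^{J+1-k}$. $\square$

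\bigskip
\noindent{\bf Proof of Theorem \ref{main}}\quad Let $n=1$ or $n=\lceil\log T\rceil$. The variables $\xi_t$ and $f(\Sigma_t,u_t)$ have bounded moments. So the dates which are not regular contribute $O(m/T)=O(T^{-2/3})$ in $L^2$ to their averages. Let $t$ be regular. Our choice of $\eta$ gives $(m/T)^{h_*}=O(m^{-1/2})$. Hence, for $l\ge1$ and every $q$,
\[
\|C_{t,0}-\Sigma_t\|_q+|EC_{t,l}-\Sigma_t|=O(m^{-1/2}),\qquad\|C_{t,l}-\Sigma_t\|_q=O(n^{-1/2}).
\]
Moreover the entry $(i,j)$ of $EC_{t,l}-\Sigma_t$ is $O((n/T)^{h_{ij}})$.

\emph{Step 1: bias.} The variables $u_t,C_{t,0},\dots,C_{t,J}$ are independent. Since $\B$ is linear in $\phi$ and affine in each of $c_1,\dots,c_J$,
\[
E(\xi_t\mid C_{t,0})=\B(\phi_t;C_{t,0},EC_{t,1},\dots,EC_{t,J}).
\]
By Lemma \ref{polar}, replacing $C_{t,0}$ by $\Sigma_t$ changes this by $O(m^{-(J+1)/2})=o(T^{-1/2})$ in $L^1$. Expand the resulting expression in coordinates. The coefficient of $\partial^\beta\phi_t(\Sigma_t)$ is $O((n/T)^{h\cdot\beta})$. By Lemma \ref{flat}, only $\beta=0$ and multi-indices with $h\cdot\beta\ge\nu'$ remain. Therefore
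\[
E\xi_t=g(\Sigma_t)+O((n/T)^{\nu'})+o(T^{-1/2}).
\]

\emph{Step 2: variance.} Let $\xi_t^\circ$ be $\xi_t$ with $C_{t,0}$ replaced by $\Sigma_t$. Lemma \ref{polar} gives $\|\xi_t-\xi_t^\circ\|_2=O(m^{-1/2}n^{-J/2})$. By (\ref{dep}) with $b=t_0=O(m)$, the average of these differences has variance $O(1/(nT))$.

Next, $\|\xi_t^\circ-f(\Sigma_t,u_t)\|_2=O(n^{-1/2})$. So the martingale part of the average of these differences also has variance $O(1/(nT))$. Their conditional mean given the past is $\B(\phi_t;\Sigma_t,C_{t,1},\dots,C_{t,J})-g(\Sigma_t)$. It is $O(1/n)$ in $L^2$, because $D\phi_t(\Sigma_t)=0$. By (\ref{dep}) with $b=Jn$, its average again has variance $O(1/(nT))$. Together with Step 1 this gives
\begin{equation}\label{key}
\Big\|\frac1T\sum_{t>t_0}\xi_t-\frac1T\sum_{t=1}^Tf(\Sigma_t,u_t)\Big\|_2=O\big((n/T)^{\nu'}+(nT)^{-1/2}\big)+o(T^{-1/2}).
\end{equation}

The second average has mean $\bar g$ and variance $O(1/T)$. For $n=1$ and $\nu'=\min(\nu,1/2)$, the upper bound follows from (\ref{key}) and Lemma \ref{resid}. Indeed, projection on $g(\K)$ does not increase the error, and it keeps the error bounded on $E_T^c$. For $n=\lceil\log T\rceil$ and $\nu'>1/2$, the same two results give (\ref{linear}).

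\emph{Step 3: a general lower bound.} Let $\mu$ be a nonzero finite signed measure on $\K$, with total variation norm $\|\mu\|$. Suppose that $\int(a'\Sigma a)^ld\mu=0$ for all $a$ and all $l\ge0$. Suppose also that every sequence with values in the support of $\mu$ lies in $\V(h)$. We claim that
\begin{equation}\label{dual}
R_T(g,h)\ge\Big|\int g\,d\mu\Big|\Big/\|\mu\| .
\end{equation}
Let $\mu^\pm$ be the positive and negative parts of $\mu$. Then $\pi^\pm=2\mu^\pm/\|\mu\|$ are probability measures. The bounded variable $a'\Sigma a$ has the same moments under both, hence the same law. By Lemma \ref{confound}, an estimator $\tilde g$ of finite risk has the same mean under the two priors. The two means of $\tilde g-\bar g$ therefore differ by $2|\int g\,d\mu|/\|\mu\|$, which proves (\ref{dual}).

\emph{Step 4: the bound $T^{-\nu}$.} Suppose that $\nu<\infty$. Let $w$ be an active cycle with $|w|_h=\nu$, and write $D_w=\partial^\beta-\partial^\gamma$ with $|\beta|=|\gamma|=k$. Choose $\Sigma_0$ in the interior of $\K$ with $D_wg(\Sigma_0)\ne0$. Take a smooth probability density supported in the cube $[-1,1]^{d(d+1)/2}$. Rescale its coordinate $x_{ij}$ by $\delta_{ij}=\frac12LT^{-h_{ij}}$, translate it to $\Sigma_0$, and call the resulting density $\psi_T$. Let $d\mu=D_w\psi_T\,dx$. For large $T$, all sequences with values in its support lie in $\V(h)$.

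Integration by parts gives $\int F\,d\mu=(-1)^k\int\psi_T\,D_wF\,dx$ for smooth $F$. For a polynomial $P$ in one variable,
\[
D_wP(a'\Sigma a)=(a^{\deg\beta}-a^{\deg\gamma})P^{(k)}(a'\Sigma a)=0 .
\]
So Step 3 applies. We have $|\int g\,d\mu|\to|D_wg(\Sigma_0)|>0$ and $\|\mu\|=O(\delta^{-\beta}+\delta^{-\gamma})=O(T^\nu)$. Hence $\liminf T^{\nu}R_T>0$.

\emph{Step 5: the bound $T^{-1/2}$.} The square root of the density of $u_t$ is $(\det H_t)^{-1/2}\sqrt{\mathsf{p}}(H_t^{-1}u)$. By \textbf{A3}, its derivative in $\Sigma_t$ is bounded in $L^2(du)$ on $\K$. Choose an interior point $\Sigma_0$ and a direction $M$ with $Dg(\Sigma_0)[M]\ne0$. Consider the constant sequences $\Sigma_0$ and $\Sigma_0+\lambda T^{-1/2}M$. The Hellinger distance between the two laws of the sample is $O(\lambda)$, while the two values of $\bar g$ differ by an amount of exact order $\lambda T^{-1/2}$. Le Cam's two point bound, with $\lambda$ small, gives $\liminf\sqrt TR_T>0$. $\square$

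\bigskip
\noindent{\bf Proof of Proposition \ref{unknown}}\quad (i) Steps 1 and 2 did not use the density. The estimator is a finite sum $\sum_l\hat\Lambda_l/\mu_{2l}$, where the $\hat\Lambda_l$ are $O_p(1)$ and do not involve the law. Let $y_t$ be a component of $u_t$ whose variance $s_t$ has exponent $h^*$. For $l\ge2$, estimate $1/\mu_{2l}$ by
\[
\sum_t\hat y_t^2\hat y_{t-1}^2\cdots\hat y_{t-l+1}^2\Big/\sum_t\hat y_t^{2l}.
\]
The functions $x_1\cdots x_l$ and $l^{-1}\sum_ix_i^l$ have the same value and gradient on the diagonal. Hence $T^{-1}\sum_ts_t\cdots s_{t-l+1}=T^{-1}\sum_ts_t^l+O(T^{-2h^*}+T^{-1})$. By (\ref{dep}) and Lemma \ref{resid}, the ratio has error $O_p(T^{-\min(2h^*,1/2)})$. Substituting it for $1/\mu_{2l}$ proves (i).

(ii) Take $f(c,u)=\chi(c)\{g(c)+Dg(c)[uu'-c]\}$ and $\nu'=\min(\nu_0,1/2)$. If $\beta\in\mathcal{A}$ and $|\beta|\ge2$, then $\partial^\beta g=0$ on $\K$. So $\partial_z^\beta b(c,0)=0$ for all $\beta\in\mathcal{A}$, whatever the law, and the conclusion of Lemma \ref{flat} holds. Steps 1 and 2 and Lemma \ref{resid} otherwise use only moment bounds, which are uniform over the class. This gives the upper bound.

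The lower bound $T^{-1/2}$ is Step 5 for Gaussian errors. Let the coordinates $x_{ij}$ and $x_{kl}$ attain $\nu_0<\infty$, with $\partial_{ij}\partial_{kl}g(\Sigma_0)\neq0$ at an interior point. Let $M_1,M_2$ be increments of sizes $\frac14LT^{-h_{ij}}$ and $\frac14LT^{-h_{kl}}$ in these coordinates. The mixed second difference of $g$ at $\Sigma_0$ along $M_1,M_2$ is of exact order $T^{-\nu_0}$. So for $M=M_1+M_2$ or $M=M_1-M_2$, and some $c>0$,
\[
\big|\tfrac12g(\Sigma_0+M)+\tfrac12g(\Sigma_0-M)-g(\Sigma_0)\big|\ge cT^{-\nu_0}.
\]
Take Gaussian errors and $\Sigma_t=\Sigma_0\pm M$ with independent fair signs. The $u_t$ are then iid with variance $\Sigma_0$, and their standardized law belongs to the class for large $T$. The same law of the sample thus arises with the constant variance $\Sigma_0$. Comparing means as in Step 3 gives the bound $T^{-\nu_0}$. $\square$

\bigskip
\noindent{\bf Proof of Proposition \ref{zero}}\quad A solution of (\ref{U}) has no active cycle. Indeed, (\ref{U}) and its derivatives allow us to exchange any two of the $i_l$ in $\prod_l\partial_{i_lj_l}$, and hence to permute them cyclically. By Lemma \ref{cycles}, the derivatives $\partial^\beta F$ of a polynomial solution depend only on $\deg\beta$. By (\ref{unbiased}) with $c=0$, there is a polynomial $f_F$ with $Ef_F(u_t)=F(\Sigma_t)$. The average of the $f_F(\hat u_t)$, projected on $g(\K)$, has risk at most $\max_\K|g-F|+O(T^{-1/2})$.

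Conversely, suppose that the infimum in the statement is positive. By the Hahn--Banach and Riesz theorems it equals $\int g\,d\mu$ for a signed measure $\mu$ on $\K$ of norm one which annihilates all polynomial solutions. These include every $(a'\Sigma a)^l$, so (\ref{dual}) applies. $\square$

\bigskip
\noindent{\bf Proof of Corollary \ref{iso}}\quad We have just seen that $\nu=\infty$ for a solution of (\ref{U}). Otherwise a cycle with $k=2$ is active, and $\nu=2h$.

(i) Let $v(\tau,x,y)$ be the value of $g$ at the matrix obtained from $I_d$ by setting $\sigma_{11}=1+\tau+x$, $\sigma_{dd}=1+\tau-x$ and $\sigma_{1d}=\sigma_{d1}=y$. The equation $\partial_{11}\partial_{dd}g=\partial_{1d}^2g$ becomes $v_{\tau\tau}=v_{xx}+v_{yy}$. By the mean value theorem of \'Asgeirsson (1937), a $C^2$ solution near the origin satisfies, for small $\lambda>0$,
\[
\int_0^{2\pi}v(0,\lambda\cos\omega,\lambda\sin\omega)\,d\omega=\int_0^{2\pi}v(\lambda\cos\omega,0,0)\,d\omega .
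\]
For a measure of strength the left side is positive and the right side is zero.

(ii) If $d_1=1$, the entries are $\sigma_{1k}/\sigma_{11}$. Their only nonzero second derivatives are $\partial_{11}^2$ and $\partial_{11}\partial_{1k}$. No index occurs three times in (\ref{U}), so both of its sides vanish. If $d_1\ge2$, the entry in row $k>d_1$ and column $i\le d_1$, at $\Sigma=I_d+M$, is $M_{ki}-\sum_{l\le d_1}M_{kl}M_{li}+O(|M|^3)$. For $l\le d_1$ with $l\ne i$, the derivative $\partial_{kl}\partial_{li}$ is nonzero at $I_d$, while $\partial_{ki}\partial_{ll}$ is zero.

(iii) For $g=\psi(\varrho)$ we have $4\sigma_{11}\sigma_{22}(\partial_{11}\partial_{22}-\partial_{12}^2)g=\varrho\psi'-(1-\varrho^2)\psi''$. This vanishes exactly when $\psi'$ is proportional to $(1-\varrho^2)^{-1/2}$. $\square$

\bigskip
\noindent{\bf Proof of Corollary \ref{block}}\quad For $d=2$ every $D_w$ equals $\pm(\partial_{11}\partial_{22}-\partial_{12}^2)$, and Corollary \ref{iso}(i) applies.

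In general, with $\Sigma^{-1}=(q_{ij})$, we have $\partial_{ij}\partial_{kl}\log\det\Sigma=-\frac12(q_{ik}q_{jl}+q_{il}q_{jk})$. For a cycle $w=(i,j,k,l)$ it follows that
\[
D_w\log\det\Sigma=\tfrac12(q_{ij}q_{kl}-q_{il}q_{jk}),
\]
which is not identically zero on $\K$. If $w$ meets both blocks, $D_w$ annihilates $\log\det\Sigma^{11}$ and $\log\det\Sigma^{22}$, so $w$ is active for $g_G$. If $d_1\ge2$, the cycle $(1,1,2,2)$ is also active. To see this, modify $I_d$ by setting $\sigma_{1d}=\sigma_{d1}=y\ne0$; then $D_wg_G=\frac12\{1-(1-y^2)^{-1}\}\ne0$. The same argument applies to the second block.

If $d_1,d_2\ge2$, there are thus active cycles of weights $2h_0$, $2h_1$ and $2h_2$. No cycle has weight below $2\min(h_0,h_1,h_2)$.

Let $d_1\ge2$ and $d_2=1$. The cycles $(1,1,2,2)$, $(1,1,2,d)$ and $(1,1,d,d)$ are active and have the three stated weights. Conversely, let $D_w=\partial^\beta-\partial^\gamma$ be active, so that $\beta\ne\gamma$. A graph with no edge inside the first block is determined by its degrees. So one of the two graphs, say $\beta$, has an edge $\{i,i'\}$ inside that block. If another edge of $\beta$ meets the first block, then $|w|_h\ge\min(2h_1,h_0+h_1)$. Otherwise the other edges of $\beta$ are loops at $d$, and $\gamma$ must contain $\{i,d\}$ and $\{i',d\}$. Then $|w|_h\ge\max(2h_0,h_1+h_2)$. $\square$

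\section*{References}
\begin{description}
\item[]{\sc \'Asgeirsson, L.} (1937) \"Uber eine Mittelwertseigenschaft von L\"osungen homogener linearer partieller Differentialgleichungen 2. Ordnung mit konstanten Koeffizienten. \textit{Mathematische Annalen} 113, 321-346.
\item[]{\sc Bera, A.K., and Kim, S.} (2002) Testing constancy of correlation and other specifications of the BGARCH model with an application to international equity returns. \textit{Journal of Empirical Finance} 9, 171-195.
\item[]{\sc Chesher, A.} (1984) Testing for neglected heterogeneity. \textit{Econometrica} 52, 865-872.
\item[]{\sc Cheung, Y.-W., and Ng, L.K.} (1996) A causality-in-variance test and its application to financial market prices. \textit{Journal of Econometrics} 72, 33-48.
\item[]{\sc Gatheral, J., Jaisson, T., and Rosenbaum, M.} (2018) Volatility is rough. \textit{Quantitative Finance} 18, 933-949.
\item[]{\sc Geweke, J.} (1982) Measurement of linear dependence and feedback between multiple time series. \textit{Journal of the American Statistical Association} 77, 304-313.
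\item[]{\sc Gianetto, Q.G., and Ra\"issi, H.} (2015) Testing instantaneous causality in presence of nonconstant unconditional covariance. \textit{Journal of Business and Economic Statistics} 33, 46-53. Preprint arXiv:1207.3246.
\item[]{\sc Granger, C.W.J.} (1969) Investigating causal relations by econometric models and cross-spectral methods. \textit{Econometrica} 37, 424-438.
\item[]{\sc Ho, N., and Nguyen, X.} (2015) Identifiability and optimal rates of convergence for parameters of multiple types in finite mixtures. arXiv:1501.02497.
\item[]{\sc Jacod, J., and Rosenbaum, M.} (2013) Quarticity and other functionals of volatility: efficient estimation. \textit{Annals of Statistics} 41, 1462-1484.
\item[]{\sc John, F.} (1938) The ultrahyperbolic differential equation with four independent variables. \textit{Duke Mathematical Journal} 4, 300-322.
\item[]{\sc Koltchinskii, V., and Li, M.} (2023) Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
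\item[]{\sc Kotekal, S., and Kundu, S.} (2023) Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.
\item[]{\sc Li, J., and Liu, Y.} (2021) Efficient estimation of integrated volatility functionals under general volatility dynamics. \textit{Econometric Theory} 37, 664-707.
\item[]{\sc Mies, F.} (2023) Functional estimation and change detection for nonstationary time series. \textit{Journal of the American Statistical Association} 118, 1011-1022.
\item[]{\sc Ohsugi, H., and Hibi, T.} (1999) Toric ideals generated by quadratic binomials. \textit{Journal of Algebra} 218, 509-527.
\item[]{\sc Plackett, R.L.} (1954) A reduction formula for normal multivariate integrals. \textit{Biometrika} 41, 351-360.
\item[]{\sc Polyanskiy, Y., and Wu, Y.} (2021) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item[]{\sc Wang, L., Brown, L.D., Cai, T.T., and Levine, M.} (2008) Effect of mean on variance function estimation in nonparametric regression. \textit{Annals of Statistics} 36, 646-664.
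\item[]{\sc Wu, J., Wu, R., and Xiao, Z.} (2025) A nonparametric test for instantaneous causality with time-varying variances. \textit{Econometric Theory}, doi:10.1017/S0266466624000409.
\item[]{\sc Zhang, C.-H.} (2005) Estimation of sums of random variables: examples and information bounds. \textit{Annals of Statistics} 33, 2022-2041.
\end{description}

\end{document}
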